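\documentclass{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\title{Global Universal Approximation of Maximal Lyapunov Functions
with Implicitly Anchored Neural Networks}
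\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a vector field has an asymptotically stable homogeneous leading part,
anchored neural networks are known to approximate a maximal Lyapunov function
semiglobally, with a new network for each compact set. By changing the anchor,
we remove the homogeneity hypothesis and make the conclusion global. For every
asymptotically stable equilibrium of a $C^1$ vector field on $\R^n$, a single
network is itself a maximal Lyapunov function, and its domain is exactly the
domain of attraction. The anchor has $O(n^2)$ nodes, uses arithmetic and the
activations $\exp$, $\log$, $\sin$, and $\arctan$, and solves one monotone
scalar equation. Its weights can be taken rational if the vector field and its
derivative are computable. Tanh corrections of one anchor approximate every
maximal Lyapunov function in $C^1$ on compact sets while remaining maximal. If
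the anchor may depend on the target and the tolerance, the approximation holds
on the whole domain of attraction. A smooth planar example shows that neither
the scalar equation nor the sine can be omitted from this architecture. These
are existence results, with no bound on the cost of training or evaluation.
\end{abstract}

\begin{IEEEkeywords}
Converse Lyapunov theorems, domain of attraction, implicit neural networks,
maximal Lyapunov functions, universal approximation.
\end{IEEEkeywords}

\section{Introduction}

A maximal Lyapunov function proves that an equilibrium is asymptotically stable
and also describes its domain of attraction (DOA) exactly
\cite{Zubov1964,Vannelli1985}. Neural networks are now widely used to
approximate such functions \cite{LiuEtAl2025}, so it is natural to ask whether
a finite network can \emph{be} one. The difficulty lies at the two ends of the
DOA. At the equilibrium, the margin of decrease may vanish at an arbitrary rate
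and the level sets may become ever more complicated. At the boundary, which may
be very irregular, the function must diverge. Approximation on compact sets
controls neither end.

Earlier existence results exclude a neighborhood of the equilibrium
\cite{ZhouEtAl2022} or rely on a Hurwitz linearization
\cite{Barreau2024,Jongeneel2026}. The closest work is that of Liu
\cite{Liu2026}, who introduced the anchored form $Ve^{G_\theta}$, in which a
fixed Lyapunov function $V$ is corrected by a tanh network $G_\theta$. His main
theorem \cite[Theorem~10]{Liu2026} assumes that the vector field is locally
dominated by an asymptotically stable homogeneous field. It approximates one
specially constructed maximal target on a prescribed compact sublevel, and it
exhausts the DOA with an infinite sequence of networks. Some restriction is
unavoidable for such activations. Gasanov \cite[Theorem~11.1]{Gasanov2026}
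found globally asymptotically stable polynomial systems for which, in
particular, no finite expression in $\exp$, $\log$, and $\tanh$ is even a local
Lyapunov function.

We keep Liu's anchored form and replace the homogeneous anchor by a network
with a sine activation and one implicitly defined scalar state. The main
result, Theorem~\ref{thm:global}, strengthens \cite[Theorem~10]{Liu2026} in
three respects. It assumes only asymptotic stability. It applies to every
$C^1$ maximal target. Finally, one network decreases strictly on the whole
punctured DOA, and its own sublevels exhaust the DOA. The anchor has $O(n^2)$
nodes for every system. For computable systems, including polynomial systems
with rational coefficients, all weights can be rational, so the Lyapunov
function and the exact DOA have a finite description. The main tool is
Theorem~\ref{thm:implicit}: implicit networks of fixed size can have any
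nonempty open set as their domain, and they approximate any $C^1$ function on
it, with its derivative, to any continuous positive tolerance. The scalar state
acts as a clock. It grows as the input approaches an end of the domain, and it
selects an approximant that is accurate enough there.

Several ingredients come from earlier work. Lyapunov functions defined by a
scalar equation are an established design tool \cite{Adamy2005,Polyakov2015},
and implicit layers are common in learning \cite{Bai2019}. Networks of fixed
size achieve arbitrary accuracy on compact sets
\cite{Maiorov1999,Yarotsky2021}, also in Sobolev norms \cite{LiYangZhang2026};
our Lemma~\ref{lem:dense} is a variant of these results. Storing a sequence in
a frequency and reading it through rounding functions and gates is a technique
from the theory of universal formulas
\cite{Boshernitzan1986,Laczkovich2000,BournezPouly2020}. In particular, Bournez
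and Pouly \cite{BournezPouly2020} approximate continuous functions on the real
line to any continuous tolerance by solutions of one polynomial differential
equation. Fixed recurrent networks whose accuracy on an interval improves with
running time are constructed in \cite{Abadie2026}. What we add is the monotone
scalar equation, which recovers an arbitrary open subset of $\R^n$ exactly and
controls first derivatives on all of it.

\section{Problem Formulation and Preliminaries}
\label{sec:setting}

We study the system $\dot x=f(x)$ under one hypothesis.

\begin{assumption}[Asymptotic stability]
\label{ass:stable}
The field $f$ belongs to $C^1(\R^n;\R^n)$, and the origin is a locally
asymptotically stable equilibrium.
\end{assumption}

Let $\A$ be the DOA of the origin and put $\A_*=\A\setminus\{0\}$. The set $\A$
is open, and its compact subsets are attracted uniformly \cite{Bhatia1970}. We
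use the notation of \cite{Liu2026}: $\Lie_fV=DVf$, norms are Euclidean,
$\overline B_r$ is the closed ball of radius $r$ about the origin, and
\[
 \norm{h}_{C^1(K)}=\sup_{x\in K}\bigl(|h(x)|+\norm{Dh(x)}\bigr).
\]
A \emph{maximal Lyapunov function} is a positive definite $U\in C^1(\A)$ such
that $\Lie_fU<0$ on $\A_*$ and every set $\{x\in\A:U(x)\le c\}$ is compact.
These sets are positively invariant and exhaust $\A$, and $U$ tends to infinity
at $\partial\A$. The \emph{Zubov transform} of $U$ is the continuous function
equal to $\tanh U$ on $\A$ and to $1$ elsewhere.

An \emph{explicit network} is a finite list of nodes. Each node is an input, an
affine combination of earlier nodes, a product or quotient of two earlier
nodes, or one of
\[
 \exp,\qquad \log,\qquad \sin,\qquad \arctan
\]
applied to an earlier node. The \emph{weights} are the coefficients of the
affine combinations. The network is defined, and real analytic, on the open set
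where all denominators are nonzero and all arguments of $\log$ are positive.
The constant $\pi=4\arctan1$ and the functions $\cos t$, $2^t$, $\tanh t$, and
$\varsigma(t)=(1+e^{-t})^{-1}$ are explicit networks with rational weights.

An \emph{implicit network} consists of a weight $s_0$ and two explicit networks
$\Psi,M$, defined on $\R^n\times[s_0,\infty)$, such that
\begin{equation}
 \Psi(x,s_0)>0,\qquad \partial_s\Psi(x,s)<0
 \label{eq:wellposed}
\end{equation}
for all $x\in\R^n$ and $s\ge s_0$. Its \emph{domain} is the set of $x$ for
which $\Psi(x,\cdot)$ has a zero $s(x)\ge s_0$. This zero is unique, and the
\emph{output} $I$ is given by
\begin{equation}
 \Psi(x,s(x))=0,\qquad I(x)=M(x,s(x)).
 \label{eq:implicit}
\end{equation}
By the implicit function theorem, the domain is open and $I$ is real analytic.

Computability has its usual meaning in computable analysis
\cite{Weihrauch2000}. A function is computable if an algorithm returns its
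value to any requested accuracy, given arbitrarily accurate rational
approximations of a point of its domain. An open set is \emph{recursively
enumerable} (r.e.) if it is the union of a computable sequence of open rational
boxes. Integrals of computable functions over compact intervals, and their
extrema over finite unions of closed rational boxes in the domain, are
computable. We call the system computable if $f$ and $Df$ are computable.

We use the following two published results.

\begin{lemma}[$C^1$ approximation by tanh networks \cite{Hornik1990}]
\label{lem:uat}
For compact $K\subset\R^n$, $h\in C^1(\R^n)$, and $\varepsilon>0$, some
function $y\mapsto w^\top\tanh(Ay+b)$ of finite width is at distance less than
$\varepsilon$ from $h$ in $\norm{\cdot}_{C^1(K)}$.
\end{lemma}

\begin{lemma}[Arithmetic terms \cite{Mazzanti2002,Marchenkov2007}]
\label{lem:terms}
Every Kalm\'ar elementary function $\N^k\to\N$ is a finite composition of
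constants, projections, and
\[
 u+v,\qquad \max\{u-v,0\},\qquad \lfloor u/v\rfloor,\qquad 2^u,
\]
where $\lfloor u/0\rfloor=0$. This applies in particular to every function
computable in time polynomial in the values of its arguments.
\end{lemma}

\section{A Target Maximal Lyapunov Function for Asymptotically Stable
Vector Fields}
\label{sec:target}

This section constructs the function that the anchor will approximate. Its
logarithm decreases at a rate that tends to infinity at both ends of $\A_*$.
This property takes the place of homogeneous dominance. The construction is a
form of the classical fact that the flow on $\A_*$ is parallelizable
\cite{Bhatia1970}.

The field $\bar f=f/(1+\norm f^2)$ is bounded and $C^1$, so it has a complete
flow $\phi$. It has the same oriented orbits as $f$, and the change of time is
bi-Lipschitz along bounded forward orbits. Hence the origin is asymptotically
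stable for $\bar f$, with the same DOA. Choose positive rational numbers
$r_2,r_1,r_0$, in this order, so that $\overline B_{r_2}\subset\A$ and, for all
$t\ge0$,
\begin{equation}
 \phi(t,\overline B_{2r_1})\subset\overline B_{r_2},\qquad
 \phi(t,\overline B_{r_0})\subset\overline B_{r_1}.
 \label{eq:radii}
\end{equation}
Let $\chi\in C^1(\R^n;[0,1])$ be one on $\overline B_{r_1}$ and zero outside
$\overline B_{2r_1}$, with $\chi$ and $D\chi$ computable. For $x\in\A_*$, set
\begin{equation}
 \tau(x)=\int_0^\infty\![1-\chi(\phi(t,x))]\,dt
        -\int_{-\infty}^0\!\chi(\phi(t,x))\,dt.
 \label{eq:tau}
\end{equation}

\begin{theorem}[Maximal Lyapunov function with unbounded relative decrease]
\label{thm:target}
Under Assumption~\ref{ass:stable}, $\tau\in C^1(\A_*)$, and each set
$\{|\tau|\le c\}$ is a compact subset of $\A_*$. The function
\[
 V_*(0)=0,\qquad V_*=\exp(\tau+\tau^3)\quad\text{on }\A_*
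\]
is a maximal Lyapunov function, and
\begin{equation}
 \Lie_f\log V_*=-(1+3\tau^2)(1+\norm f^2).
 \label{eq:target-rate}
\end{equation}
If the system is computable, then $\A_*$ is r.e., and $\tau$ and $D\tau$ are
computable on $\A_*$.
\end{theorem}

Appendix~\ref{app:target} contains the proof. The next lemma shows that a
bounded $C^1$ error in the logarithm preserves regularity at the origin and
properness.

\begin{lemma}[Logarithmic perturbations]
\label{lem:log}
Let $U$ be a maximal Lyapunov function. Suppose that $I\in C^1(\A_*)$ satisfies
$\Lie_fI<0$ and
\[
 |I-\log U|+\norm{DI-D\log U}\le1\quad\text{on }\A_*.
\]
Then $H=e^I$, with $H(0)=0$, is a maximal Lyapunov function.
\end{lemma}

\begin{proof}
We have $U/3\le H\le3U$, so $H$ is continuous and positive definite, and its
sublevels are compact. Also $\norm{DH}\le3(\norm{DU}+U)$ on $\A_*$. Since $U$
has a minimum at the origin, $DU(0)=0$, and so $DH(x)\to0$ as $x\to0$. The mean
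value theorem along rays gives $H\in C^1(\A)$. Finally,
$\Lie_fH=H\Lie_fI<0$ on $\A_*$.
\end{proof}

\section{Implicitly Anchored Architecture and Universal Approximation}
\label{sec:universal}

We first state an approximation theorem that involves no dynamics. We then use
it to build the anchor, describe the properties shared by all corrections of
the anchor, and state the main result.

\begin{theorem}[Fine approximation on arbitrary open sets]
\label{thm:implicit}
There is an absolute constant $C_0$ with the following property. Let
$\Op\subset\R^n$ be nonempty and open, let $u\in C^1(\Op)$, and let
$\epsilon:\Op\to(0,\infty)$ be continuous. Then some implicit network with at
most $C_0n^2$ nodes has domain exactly $\Op$ and satisfies
\begin{equation}
 |I(x)-u(x)|+\norm{DI(x)-Du(x)}<\epsilon(x),\quad x\in\Op.
 \label{eq:fine}
\end{equation}
It can be taken from a family that depends only on $n$ and has $8n+22$ real
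parameters. If $\Op$ is r.e.\ and $u$, $Du$, and $\epsilon$ are computable, it
can instead be taken to have rational weights, still with at most $C_0n^2$
nodes.
\end{theorem}

Appendix~\ref{app:implicit} treats real weights, and
Appendix~\ref{app:rational} treats rational weights.

\begin{corollary}[An anchor of fixed size]
\label{cor:anchor}
Under Assumption~\ref{ass:stable}, there is an implicit network with at most
$C_0n^2$ nodes and domain $\A_*$ such that $V=e^I$, with $V(0)=0$, is a maximal
Lyapunov function and
\begin{equation}
 \Lie_f\log V\le-\tfrac12(1+6\tau^2)(1+\norm f^2)\quad\text{on }\A_*.
 \label{eq:anchor-rate}
\end{equation}
For a computable system, the weights can be taken rational.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:implicit} with $\Op=\A_*$, $u=\tau+\tau^3$, and
$\epsilon=1$. Then $|\Lie_f(I-u)|\le\norm f\le(1+\norm f^2)/2$, so
\eqref{eq:target-rate} gives \eqref{eq:anchor-rate}. Now apply
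Lemma~\ref{lem:log} with $U=V_*$.
\end{proof}

Fix such an anchor $V$. For $\theta=(A,b,w)$, consider the tanh network with
two hidden layers
\[
 N_\theta(x)=w^\top\tanh(A\tanh x+b),
\]
where $\tanh$ acts on each coordinate. As in \cite{Liu2026}, define
\begin{equation}
 G_\theta=N_\theta-N_\theta(0),\quad
 H_\theta=Ve^{G_\theta},\quad W_\theta=\tanh H_\theta.
 \label{eq:architecture}
\end{equation}
If $x\ne0$ and the equation in \eqref{eq:implicit} has no solution, we set
$W_\theta(x)=1$. Thus $W_\theta$ is defined on $\R^n$ by the network alone, and
$\{W_\theta<1\}=\A$.

The following proposition extends \cite[Proposition~9]{Liu2026} to all
asymptotically stable equilibria and to both ends of the DOA.

\begin{proposition}[Automatic Lyapunov conditions at both ends]
\label{prop:ends}
For every $\theta$, the function $H_\theta$ belongs to $C^1(\A)$, is positive
definite, and has compact sublevels. Moreover, $\Lie_fH_\theta$ and
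$\Lie_fW_\theta$ are negative on $\A_*$ outside a compact subset of $\A_*$.
\end{proposition}

\begin{proof}
The function $G_\theta$ is smooth and bounded, which gives the first claim.
Also $L_\theta=\sup_{\R^n}\norm{DG_\theta}$ is finite, and
\eqref{eq:anchor-rate} gives
\[
 \Lie_f\log H_\theta\le-\tfrac12(1+6\tau^2-L_\theta)(1+\norm f^2).
\]
This is negative outside the compact set $\{6\tau^2\le L_\theta\}$. The Lie
derivatives of $\log H_\theta$, $H_\theta$, and $W_\theta$ have the same sign.
\end{proof}

We now state the main result. In part (a), the anchor depends only on $f$, and
the tanh network fits the target. In part (b), the implicit network fits the
target and no correction is needed.

\begin{theorem}[Global universality of implicitly anchored Lyapunov functions]
\label{thm:global}
Under Assumption~\ref{ass:stable}, let $U$ be any maximal Lyapunov function,
let $W$ be its Zubov transform, and put $K_\ell=\{x\in\A:U(x)\le\ell\}$.

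\emph{(a)} Let $V$ be any anchor from Corollary~\ref{cor:anchor}. Given
$0<\ell_-<\ell_+$ and $\varepsilon>0$, there are a width and a nonempty open
set of parameters $\theta$ for which $H_\theta$ is a maximal Lyapunov function,
so that
\begin{equation}
 \Lie_fH_\theta<0,\quad \Lie_fW_\theta<0\qquad\text{on all of }\A_*,
 \label{eq:global-decrease}
\end{equation}
and for which
\begin{equation}
 \begin{gathered}
 \norm{H_\theta-U}_{C^1(K_{\ell_+})}<\varepsilon,\quad
 \norm{W_\theta-W}_{C^1(K_{\ell_+})}<\varepsilon,\\
 \sup_{\R^n}|W_\theta-W|<\varepsilon.
 \end{gathered}
 \label{eq:global-approx}
\end{equation}
For these parameters and $\gamma=(\ell_-+\ell_+)/2$,
\begin{equation}
 K_{\ell_-}\subset\{H_\theta\le\gamma\}\subset\operatorname{int}K_{\ell_+}.
 \label{eq:sandwich}
\end{equation}

\emph{(b)} Given any continuous $\epsilon:\A_*\to(0,\infty)$, there is an
implicit network with real weights, at most $C_0n^2$ nodes, and domain $\A_*$
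such that $H=e^I$, with $H(0)=0$, is a maximal Lyapunov function and, at every
point of $\A_*$,
\begin{equation}
 \begin{aligned}
 |H-U|+\norm{DH-DU}&<\epsilon,\\
 |\tanh H-W|+\norm{D\tanh H-DW}&<\epsilon.
 \end{aligned}
 \label{eq:global-fine}
\end{equation}
\end{theorem}

Appendix~\ref{app:global} contains the proof. For part (a), we modify $U$ so
that it is a constant multiple of $V$ near each end of $\A_*$. We then
approximate its logarithmic ratio to $V$, as in \cite{Liu2026}, but uniformly
on $\R^n$.

\begin{remark}
Under homogeneous dominance, one may take $U$ to be the target constructed in
\cite{Liu2026}. Part (a) then gives every conclusion of
\cite[Theorem~10]{Liu2026}, with $V$ in place of the homogeneous anchor. There
is no need to select a connected component in \eqref{eq:sandwich}, and the sets
$\{H_\theta\le j\}$, $j\ge1$, exhaust $\A$ for one $\theta$. An open set of
parameters contains rational points. For a computable system, therefore, all
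weights of $H_\theta$ can be rational, even if $U$ is not computable.
\end{remark}

\begin{remark}
The number of nodes does not measure numerical cost. With real weights, the
anchor stores infinite sequences in its parameters, and we do not claim that it
tolerates rounding. With rational weights, its intermediate values are
extremely large. We also give no test for the absence of a root in
\eqref{eq:implicit}; the DOA of a computable system can be noncomputable
\cite{GracaZhong2014}. When homogeneous dominance holds, the anchor of
\cite{Liu2026} remains the practical choice.
\end{remark}

\section{Necessity and Examples}
\label{sec:examples}

The scalar equation and the sine activation are the two main additions to the
architecture of \cite{Liu2026}. This section shows that neither can be removed.

\begin{proposition}[Obstruction for smaller architectures]
\label{prop:necessity}
Under Assumption~\ref{ass:stable}, suppose that a maximal Lyapunov function
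agrees on $\A_*$ with an explicit network, or with the output of an implicit
network that has no sine node. Then $\partial\A$ has Lebesgue measure zero.
\end{proposition}

\begin{proof}
The function is unbounded near each $x_0\in\partial\A$. An explicit network is
therefore undefined at $x_0$. Consider its first node that is undefined there,
and let $h$ be the denominator or the argument of $\log$ at that node. The
function $h$ is analytic on the open set $\Omega\ni x_0$ where all earlier
nodes are defined. On $\A_*$ it is nonzero, and positive in the case of $\log$.
Thus $h(x_0)=0$, while $h$ is not identically zero on the component of $\Omega$
containing $x_0$. Its zeros in that component form a null set. There are
finitely many nodes and countably many components, so $\partial\A$ is null.

The output of an implicit network without sine nodes, extended by zero, is
definable in the o-minimal structure $\R_{\mathrm{an},\exp}$
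\cite{DriesMiller1994}. By cell decomposition \cite{Dries1998}, it is
continuous on an open set whose complement is null. This open set cannot meet
$\partial\A$.
\end{proof}

\begin{example}[A boundary of positive area]
Let $\Gamma$ be a closed, nowhere dense subset of the unit circle with positive
length, and let
\[
 \Op=\{x\in\R^2:\norm x<2\}\setminus\{rz:r\ge1,\ z\in\Gamma\}.
\]
Choose a smooth function $h\ge0$ that is positive exactly on this open set, and
put $f(x)=-h(x)x$. Since $\Op$ is star-shaped and all other points are
equilibria, $\A=\Op$. The boundary contains
$\{rz:1\le r\le2,\ z\in\Gamma\}$, which has positive area.
Proposition~\ref{prop:necessity} excludes both smaller architectures, although
the origin is exponentially stable.
\end{example}

\begin{example}[Polynomial systems]
Homogeneous dominance requires $Df(0)$ to be Hurwitz or zero. It therefore
fails already for $\dot x_1=-x_1$, $\dot x_2=-x_2^3$, which
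Theorem~\ref{thm:global} covers. A harder case is given by
\cite[Theorem~11.1]{Gasanov2026}: there are globally asymptotically stable
polynomial fields on $\R^5$, of degrees three and four, with no continuous
local Lyapunov function definable in an exponentially bounded o-minimal
structure. The structure $\R_{\mathrm{an},\exp}$ is exponentially bounded
\cite{DriesMiller1994}. For these fields, no explicit or implicit network
without sine nodes is even a local Lyapunov function, whereas
Corollary~\ref{cor:anchor} supplies a global one.
\end{example}

\section{Conclusion}

Every asymptotically stable equilibrium of a $C^1$ system has a maximal
Lyapunov function given by an implicit network with $O(n^2)$ nodes, and the
weights can be rational when the system is computable. With this function as
the anchor, tanh corrections approximate any maximal target on compact sets and
remain maximal themselves. Homogeneous dominance and the passage to a sequence
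of networks are thus both unnecessary for universality. It remains to find
broad classes of systems whose implicit anchors are well conditioned enough to
be trained and verified.

\appendices

\section{Proof of Theorem~\ref{thm:target}}
\label{app:target}

\begin{proof}
Let $x\in\A_*$. There are integers $t_\pm\ge0$ with
\begin{equation}
 \norm{\phi(t_+,x)}<r_0,\qquad \norm{\phi(-t_-,x)}>r_2.
 \label{eq:times}
\end{equation}
Indeed, if $t_-$ did not exist, then $x\in\phi(t,\overline B_{r_2})$ for all
$t\in\N$, and uniform attraction would give $x=0$. The inequalities
\eqref{eq:times} persist near $x$. By \eqref{eq:radii}, the integrals in
\eqref{eq:tau} may then be restricted to $[0,t_+]$ and $[-t_-,0]$ on a
neighborhood of $x$. Hence $\tau$ is $C^1$. Shifting the variable of
integration gives
\begin{equation}
 \tau(\phi(t,x))=\tau(x)-t,\qquad t\in\R.
 \label{eq:shift}
\end{equation}
Thus $\Lie_f\tau=-(1+\norm f^2)$, which proves \eqref{eq:target-rate}.

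By \eqref{eq:times}, every orbit in $\A_*$ meets the sphere
$\Sigma=\partial\overline B_{r_2}$. Let $m=\max_\Sigma|\tau|$. By
\eqref{eq:shift}, $\{|\tau|\le c\}$ is a closed subset of the compact set
$\phi([-c-m,c+m]\times\Sigma)\subset\A_*$. In particular, it avoids a
neighborhood of the origin. Since $\tau\le0$ on
$\overline B_{r_0}\setminus\{0\}$, it follows that $\tau(x)\to-\infty$ as
$x\to0$. So $V_*$ is continuous on $\A$. Its sublevel
$\{\tau\le c\}\cup\{0\}$ is a closed subset of
$\phi([-c-m,\infty)\times\Sigma)\cup\{0\}$, which is a compact subset of $\A$
by uniform attraction.

For regularity at the origin, let $L$ bound $\norm{D\bar f}$ on
$\{V_*\le1\}$, and let $C$ bound $\norm{D\tau}$ on $\{\tau=0\}$. If
$\tau(x)=-t\le0$, the arc $\phi([-t,0],x)$ lies in $\{V_*\le1\}$, and
$\tau(\phi(-t,x))=0$. Differentiating \eqref{eq:shift} at the fixed time $-t$
and applying Gronwall's inequality gives $\norm{D\tau(x)}\le Ce^{Lt}$. Hence
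\[
 \norm{DV_*(x)}\le C(1+3t^2)e^{Lt-t-t^3}\to0\quad\text{as }x\to0.
\]
The mean value theorem along rays yields $V_*\in C^1(\A)$.

If the system is computable, so are $\bar f$ and $D\bar f$. Since $\bar f$ is
bounded, Picard iteration with its usual error bounds computes $\phi$ and then,
from the linear variational equation, $D_x\phi$. The set
\[
 \A_*=\bigcup_{t\in\N}\{x\ne0:\norm{\phi(t,x)}<r_0\}
\]
is therefore r.e. For $x\in\A_*$, a search finds integers satisfying
\eqref{eq:times}. Then $\tau(x)$ and $D\tau(x)$ are integrals of computable
functions over compact intervals. The rational numbers $r_0,r_1,r_2$ are fixed
constants of this algorithm.
\end{proof}

\section{Proof of Theorem~\ref{thm:implicit}: Real Weights}
\label{app:implicit}

We construct a family of fixed size that is $C^1$-dense on $Q=[-1,1]^n$, and a
curve that follows a prescribed sequence of its parameters. Both use the
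rounding function
\begin{equation}
 S(t,\eta)=t-\frac1\pi\arctan
 \frac{(1-\eta)\sin2\pi t}{1+(1-\eta)\cos2\pi t}.
 \label{eq:S}
\end{equation}
For $0<\eta\le1$, the arctangent is the imaginary part of
$\log(1+(1-\eta)e^{2\pi\mathrm it})$, and the argument of this logarithm has
modulus at least $\eta$. Hence
\begin{equation}
 |S-t|\le\tfrac12,\qquad |\partial_tS|+|\partial_\eta S|\le4/\eta.
 \label{eq:S-global}
\end{equation}
Let $[t]$ denote the nearest integer to $t\notin\frac12+\Z$. Then
$S(t,0)=t-\pi^{-1}\arctan\tan\pi t=[t]$. The function $S-t$ is periodic in $t$,
and it is smooth where $0\le\eta\le1$ and $\dist(t,\frac12+\Z)\ge\delta>0$. On
this set, therefore,
\begin{equation}
 |S-[t]|+|\partial_tS|\le C_\delta\eta,\qquad
 |\partial_\eta S|\le C_\delta.
 \label{eq:S-good}
\end{equation}

\subsection{A dense family}

The next lemma combines the table lookup by irrational winding of
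\cite{Yarotsky2021} with local Taylor polynomials and the shifted grids
familiar from Kolmogorov's superposition theorem.

\begin{lemma}
\label{lem:dense}
Let $q=2n+5$. There is an explicit network $E(y;a)$, defined for all
$(y,a)\in\R^n\times\R^q$, with rational weights and $O(n^2)$ nodes, such that
\[
 \inf_a\norm{E(\cdot\,;a)-h}_{C^1(Q)}=0
 \quad\text{for every }h\in C^1(\R^n).
\]
The infimum may be restricted to dyadic rational vectors $a$.
\end{lemma}

\begin{proof}
Write $a=(m,r,\lambda,\Lambda,b_1,\dots,b_n,w_0,\dots,w_n)$. Put $y_0=1$,
$\delta=1/(4n+4)$, and $\rho_\lambda(t)=t^2\varsigma(\lambda t)$. For
$0\le i\le n$ and $1\le l\le n$, define
\begin{align*}
 z_{il}&=my_l-i/(n+1),\\
 \omega_i&=\textstyle\prod_{l=1}^n
      \rho_\lambda(\cos2\pi z_{il}+\cos2\pi\delta),\\
 \zeta_i&=\textstyle\exp\bigl(i+\sum_{l=1}^nb_lS(z_{il},\varsigma(r))\bigr),\\
 P_i&=\textstyle\Lambda\sum_{l=0}^ny_l\sin(w_l\zeta_i),\\
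 E&=\textstyle\sum_i\omega_iP_i\big/\sum_i\omega_i.
\end{align*}
The argument of $\rho_\lambda$ is positive exactly when
$\dist(z_{il},\frac12+\Z)>\delta$. For each $l$, this fails for at most one
$i$, because $2\delta<1/(n+1)$. So for some $i$ it holds for every $l$. The
denominator of $E$ is therefore always positive.

As $\lambda\to\infty$, $\rho_\lambda(t)\to\max\{t,0\}^2$ uniformly with its
derivative. For fixed $m\ge1$, the weights $\omega_i/\sum_k\omega_k$ thus
converge in $C^1(Q)$ to a partition of unity $(\pi_i)$. Each $\pi_i$ is a fixed
periodic $C^1$ function of $my$, so $\norm{D\pi_i}\le C_nm$. Both $\pi_i$ and
$D\pi_i$ vanish on $Q$ outside
\[
 Q_i=\{y\in Q:\dist(z_{il},\tfrac12+\Z)\ge\delta\text{ for all }l\}.
\]
On $Q_i$, the vector $\nu=([z_{il}])_{l=1}^n$ is locally constant and takes
finitely many values. Let $L_{i,\nu}$ be the affine Taylor polynomial of $h$ at
the point with coordinates $(\nu_l+i/(n+1))/m$. This point is within
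$\sqrt n/(2m)$ of $y$. Uniform continuity of $Dh$ on bounded sets gives
\[
 |L_{i,\nu}-h|=o(1/m),\qquad \norm{DL_{i,\nu}-Dh}=o(1)
\]
uniformly on $Q_i$ as $m\to\infty$. Hence
$\sum_i\pi_i(L_{i,\nu}-h)\to0$ in $C^1(Q)$. Fix a large $m$.

Take $b_l=B^l$, with an integer $B$ so large that the integers
$i+b^\top\nu$ are distinct for the finitely many pairs $(i,\nu)$ that occur.
Since $e$ is transcendental, the numbers $e^{i+b^\top\nu}$ are linearly
independent over $\mathbb Q$. By Kronecker's theorem, the line
$w\mapsto(we^{i+b^\top\nu})_{i,\nu}$ is dense modulo $2\pi$. Let $\Lambda$
exceed the absolute values of all coefficients of the $L_{i,\nu}$. For each
$l$, we can then choose $w_l$ so that $\Lambda\sin(w_le^{i+b^\top\nu})$ is
arbitrarily close to the coefficient of $y_l$ in $L_{i,\nu}$, for all $(i,\nu)$
at once.

Next take $r$ sufficiently negative. By \eqref{eq:S-good}, these choices make
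$P_i$ and $DP_i$ as close as desired to $L_{i,\nu}$ and $DL_{i,\nu}$ on $Q_i$.
Finally, with all other parameters fixed, $E\to\sum_i\pi_iP_i$ in $C^1(Q)$ as
$\lambda\to\infty$. This proves density. Dyadic vectors suffice because
$a\mapsto E(\cdot\,;a)$ is continuous into $C^1(Q)$.
\end{proof}

\subsection{Following a sequence}

Let $(c_k)_{k\ge1}$ be a real sequence with $|c_k|\le k$, and let $s_*\ge2$ be
an integer. A pair of $C^1$ functions $(c,T)$ \emph{reads} the sequence if, for
all $s\ge s_*$, all real $t$ with $|t-s|\le1$, and all integers $k$ with
$|k-s|\le1$,
\begin{equation}
 \begin{gathered}
 T(s)\ge s^3,\qquad 0\le T'(s)\le T(s)^{3/2},\\
 |c(t)|+|c'(t)|\le e^{T(s)/4},\qquad |c(k)-c_k|\le T(s)^{-5}.
 \end{gathered}
 \label{eq:read}
\end{equation}

\begin{lemma}
\label{lem:real}
For a suitable absolute constant $s_*$, every such sequence is read by
$c(t)=t\sin(\xi e^{t^2})$ and $T(s)=s^3$, for some $\xi\in[0,\pi]$.
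\end{lemma}

\begin{proof}
Put $\xi_0=0$, and choose successively
$\xi_k\in[\xi_{k-1},\xi_{k-1}+2\pi e^{-k^2}]$ with
$\sin(\xi_ke^{k^2})=c_k/k$. The limit $\xi$ lies in $[0,\pi]$, and
$|\xi-\xi_k|\le4\pi e^{-(k+1)^2}$. Hence, for $t\ge0$,
\begin{align*}
 |c(k)-c_k|&\le4\pi ke^{-2k-1},\\
 |c(t)|+|c'(t)|&\le t+1+2\pi t^2e^{t^2}.
\end{align*}
These bounds do not depend on the sequence, and they imply \eqref{eq:read} for
large $s$.
\end{proof}

We fix this $s_*$ from now on. Given $(c,T)$, put $\eta=e^{-T/2}$ and, for
$i\in\{0,1\}$,
\begin{equation}
 \begin{aligned}
 \gamma_i(s)&=\varsigma\bigl(2T(s)\cos\pi(s-i)\bigr),\\
 R_i(s)&=i+2S\bigl((s-i)/2,\eta(s)\bigr),\\
 g(s)&=\gamma_0(s)c(R_0(s))+\gamma_1(s)c(R_1(s)).
 \end{aligned}
 \label{eq:generator}
\end{equation}
The functions $R_0$ and $R_1$ round $s$ to an even and an odd integer,
respectively. Each gate $\gamma_i$ is very small where $R_i$ is inaccurate.

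\begin{lemma}
\label{lem:follow}
Suppose that $(c,T)$ reads $(c_k)$. For each integer $k\ge s_*$ and
$s\in[k,k+1]$, there are $\sigma\in[0,1]$ and $\kappa\in[0,CT(s)^{3/2}]$,
depending only on $T$, $k$, and $s$, such that
\begin{align*}
 |g(s)-c_k-\sigma(c_{k+1}-c_k)|&\le CT(s)^{-3},\\
 |g'(s)-\kappa(c_{k+1}-c_k)|&\le CT(s)^{-3}.
\end{align*}
The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Write $T=T(s)$. All implied constants are absolute. Let $m\in\{k,k+1\}$, let
$i$ be its parity, and put $d=c(R_i)-c_m$. By \eqref{eq:S-global},
$|R_i-s|\le1$. Also
\[
 \gamma_i=\varsigma(2T\cos\pi(s-m)),\qquad
 \gamma_i'=O(T^{3/2}\gamma_i).
\]

If $|s-m|\le3/4$, then \eqref{eq:S-good} with $\delta=1/8$ gives
$R_i-m=O(\eta)$ and $R_i'=O(T^{3/2}\eta)$. By \eqref{eq:read},
\[
 d=O(T^{-5}+e^{-T/4}),\qquad d'=O(T^{3/2}e^{-T/4}).
\]
If $|s-m|>3/4$, then $\gamma_i\le e^{-T}$, and \eqref{eq:S-global} gives
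$R_i'=O(e^{T/2})$. In this case $d=O(e^{T/4})$ and $d'=O(e^{3T/4})$. In both
cases,
\[
 |\gamma_id|+|(\gamma_id)'|=O(T^{-3}).
\]

Put $\vartheta=\pi(s-k)\in[0,\pi]$ and $\sigma=\varsigma(-2T\cos\vartheta)$.
The gates belonging to $k$ and $k+1$ are $1-\sigma$ and $\sigma$. Summing over
$m$ proves both estimates with $\kappa$ replaced by
\[
 \sigma'=2\sigma(1-\sigma)(\pi T\sin\vartheta-T'\cos\vartheta)=O(T^{3/2}).
\]
If $\sigma'<0$, then $\cos\vartheta>0$ and
$\sin\vartheta\le\sqrt T\cos\vartheta$. Thus
$\cos\vartheta\ge(1+T)^{-1/2}$, so $\sigma\le e^{-\sqrt T}$ and
$\sigma'=O(T^{3/2}e^{-\sqrt T})$. Since $|c_{k+1}-c_k|\le2s+1\le T$, we may
take $\kappa=\max\{\sigma',0\}$.
\end{proof}

\subsection{Construction of the implicit network}

\begin{proof}[Proof of Theorem~\ref{thm:implicit} for real weights]
The map $y=\tanh x$ is a diffeomorphism of $\R^n$ onto the interior of $Q$, and
its derivative has norm at most one. We use it as the first layer. It then
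suffices to treat an open set $\Op\subset(-1,1)^n$ and inputs $y\in Q$.

\emph{Step 1: Two sequences of approximants.}
Let $K_0=\emptyset$. Choose nonempty compact sets
$K_j\subset\operatorname{int}K_{j+1}$, $j\ge1$, with union $\Op$. Let
$\chi_0=0$. For $j\ge1$, let $\chi_j:\R^n\to[0,1]$ be continuous, equal to one
on $K_j$, and zero outside $K_{j+1}$. Then $\chi_j\le\chi_{j+1}$. Since
$\chi_j$ is a uniform limit of $C^1$ functions, Lemma~\ref{lem:dense} gives
$\varphi_j=E(\cdot\,;a_j)$ with
\begin{equation}
 \max_Q|\varphi_j-2^{-j}+3\chi_j|<2^{-j-2}.
 \label{eq:phi}
\end{equation}
Consequently,
\begin{equation}
 \begin{gathered}
 \varphi_0>0\ \text{ and }\ \varphi_j-\varphi_{j+1}\ge2^{-j-3}
 \quad\text{on }Q,\\
 \varphi_j<-2\ \text{ on }K_j,\qquad
 \varphi_j>0\ \text{ on }Q\setminus K_{j+1}.
 \end{gathered}
 \label{eq:signs}
\end{equation}
Choose $L_j$ such that $L_j-1$ bounds $\norm{D\varphi_j}$ and
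$\norm{D\varphi_{j+1}}$ on $Q$. Choose a nonincreasing sequence
$\delta_j\in(0,\frac12]$ with
\begin{equation}
 (2+2^{j+4}L_j)\delta_j<\min_{K_{j+2}}\epsilon.
 \label{eq:delta}
\end{equation}
Multiplying $u$ by a cutoff and applying Lemma~\ref{lem:dense} again gives
$\psi_j=E(\cdot\,;a_j')$ with
\begin{equation}
 \norm{\psi_j-u}_{C^1(K_{j+2})}<\delta_j.
 \label{eq:psi}
\end{equation}
Put $\ba_j=(a_j,a_j')$ and $Z_j=(\varphi_j,\psi_j)$.

\emph{Step 2: A path in parameter space.}
For $\ba=(a,a')$, write $\mathbf E(y;\ba)=(E(y;a),E(y;a'))$. For
$p=(\ba,\mathbf b,\mu)\in\R^{4q+1}$, set
\[
 Z(y;p)=(1-\mu)\mathbf E(y;\ba)+\mu\mathbf E(y;\mathbf b).
\]
Stage $j$ is the polygonal path with the five vertices
\begin{equation}
 \begin{gathered}
 (\ba_j,\ba_j,0),\quad(\ba_j,\ba_{j+1},0),\quad(\ba_j,\ba_{j+1},1),\\
 (\ba_{j+1},\ba_{j+1},1),\quad(\ba_{j+1},\ba_{j+1},0).
 \end{gathered}
 \label{eq:vertices}
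\end{equation}
On the first edge, $Z=Z_j$. On the second, $Z$ moves affinely from $Z_j$ to
$Z_{j+1}$. On the last two, $Z=Z_{j+1}$.

Let $k_j\ge s_*$ be integers with $k_{j+1}\ge k_j+4$, where $k_j$ also bounds
the absolute values of all coordinates in \eqref{eq:vertices}. Let
$p_{k_j},\dots,p_{k_j+4}$ be these five vertices. Keep $p_k$ constant for
$k_j+4\le k\le k_{j+1}$, and put $p_k=0$ for $k<k_0$. Each coordinate of $p_k$
is at most $k$ in absolute value. By Lemma~\ref{lem:real}, all coordinate
sequences can be read with a common $T$. Let $g(s)\in\R^{4q+1}$ collect the
corresponding functions \eqref{eq:generator}, and define
\begin{equation}
 (\Psi,M)(y,s)=Z(y;g(s))+(1/s,0),\qquad s_0=k_0.
 \label{eq:network}
\end{equation}
This network consists of four copies of $E$ and $O(n)$ further nodes. Its free
parameters are $s_0$ and one frequency $\xi$ for each of the $4q+1=8n+21$
coordinates.

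Let $s\in[k,k+1]\subset[k_j,k_{j+1}]$ and $\Delta=p_{k+1}-p_k$.
Lemma~\ref{lem:follow} gives
\[
 g(s)=p_k+\sigma\Delta+O(T^{-3}),\qquad g'(s)=\kappa\Delta+O(T^{-3}),
\]
with constants depending only on $n$. The function $Z(y;\cdot)$ is affine on
the segment from $p_k$ to $p_{k+1}$, so
\[
 D_pZ(y;p_k+\sigma\Delta)\Delta=Z(y;p_{k+1})-Z(y;p_k).
\]
By the chain rule, there are $\lambda\in[0,1]$ and
$\tilde\kappa\in\{0,\kappa\}$ such that, on $Q$,
\begin{equation}
 \begin{aligned}
 (\Psi-1/s,M)&=(1-\lambda)Z_j+\lambda Z_{j+1}+e_0,\\
 D_y(\Psi,M)&=(1-\lambda)DZ_j+\lambda DZ_{j+1}+e_1,\\
 \partial_s(\Psi-1/s,M)&=\tilde\kappa(Z_{j+1}-Z_j)+e_2,
 \end{aligned}
 \label{eq:tracking}
\end{equation}
where $\lambda=0$ if $k=k_j$. The errors are $O((1+\kappa)T^{-3})$. Since
$\kappa=O(T^{3/2})$ and $T\ge s^3$, their norms sum to at most $C_js^{-3}$.

The constant $C_j$ is determined by $n$, the vertices \eqref{eq:vertices}, and
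bounds for the first two derivatives of $Z$ on the product of $Q$ and a fixed
large box about these vertices. In particular, it does not depend on the
integers $k_0,k_1,\dots$ or on the pairs $(c,T)$. We may therefore also require
$k_j\ge C_j/\delta_j$, which gives
\begin{equation}
 \norm{e_0}+\norm{e_1}+\norm{e_2}\le\delta_js^{-2}.
 \label{eq:errors}
\end{equation}

\emph{Step 3: The domain.}
By \eqref{eq:signs}, \eqref{eq:tracking}, and \eqref{eq:errors}, we have
$\Psi(y,s_0)>0$ on $Q$ and
\begin{equation}
 -\partial_s\Psi\ge2^{-j-3}\tilde\kappa+\tfrac12s^{-2}>0
 \quad\text{on }Q\times[k_j,k_{j+1}].
 \label{eq:slope}
\end{equation}
This proves \eqref{eq:wellposed}. If $y\in K_j$, then $\Psi(y,k_j)<0$, so a
root exists. If $y\notin K_{j+2}$, then $\varphi_j(y)$ and $\varphi_{j+1}(y)$
are positive, so
\[
 \Psi(y,s)\ge s^{-1}-\delta_js^{-2}>0,\qquad s\in[k_j,k_{j+1}].
\]
Hence the domain is exactly $\Op$. Moreover, $s(y)\in[k_j,k_{j+1}]$ implies
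$y\in K_{j+2}$.

\emph{Step 4: The error.}
Let $s=s(y)\in[k_j,k_{j+1}]$. Both $\psi_j$ and $\psi_{j+1}$ are within
$\delta_j$ of $u$ in $C^1(K_{j+2})$. At $(y,s)$, we therefore have
\[
 |M-u|+\norm{D_yM-Du}\le2\delta_j,\qquad\norm{D_y\Psi}\le L_j.
\]
The factor $\tilde\kappa$ may be large, but it is the same in both components
of \eqref{eq:tracking}. Thus \eqref{eq:slope} gives
\[
 |\partial_sM|\le2\delta_j\tilde\kappa+\delta_js^{-2}
 \le2^{j+4}\delta_j|\partial_s\Psi|.
\]
Implicit differentiation yields
$DI=D_yM-(\partial_sM/\partial_s\Psi)D_y\Psi$. Hence
\[
 |I-u|+\norm{DI-Du}\le(2+2^{j+4}L_j)\delta_j<\epsilon(y)
\]
by \eqref{eq:delta}.
\end{proof}

\section{Proof of Theorem~\ref{thm:implicit}: Rational Weights}
\label{app:rational}

The frequencies $\xi$ are the only weights in \eqref{eq:network} that may be
irrational. We remove them by computing the sequence $(p_k)$ inside the
network. Let $\exp_r$ be the $r$-fold iterate of $\exp$.

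\begin{lemma}[Exact analytic interpolation]
\label{lem:interpolate}
For each Kalm\'ar elementary $F:\N^3\to\N$, there is an integer $r$ with the
following property. For all $\iota,i\in\N$, some explicit network $c$ with
rational weights and at most $r$ nodes is defined on $[0,\infty)$ and satisfies
$c(k)=F(\iota,i,k)$ for all $k\in\N$. Moreover, for some $m\in\N$,
\begin{equation}
 |c(t)|+|c'(t)|\le\exp_r(t+m),\qquad t\ge0.
 \label{eq:height}
\end{equation}
\end{lemma}

\begin{proof}
Say that a network with rational weights, defined on $[0,\infty)$, has
\emph{height} $r$ if \eqref{eq:height} holds for some $m$. The variable $t$ and
all constant networks have height one. Sums, products, $\exp$, $\sin$, and
$\arctan$ increase the height by a bounded amount.

We need one rule for division. Put $\eta_0(t)=\frac12\sin^2\pi t$. Suppose that
$h$ has height $r$, that $h\ge\eta_0$, and that $h(k)\ge1/\exp_r(k+m)$ for all
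$k\in\N$, with $m$ as in \eqref{eq:height}. Given $t\ge0$, let $k$ be a nearest
integer and put $B=\exp_r(t+m+1)$. If $|t-k|\le1/(2B^2)$, the bound on $h'$
gives $h(t)\ge1/(2B)$. Otherwise,
\[
 h(t)\ge\eta_0(t)\ge2|t-k|^2\ge1/(2B^4).
\]
So $1/h$ is defined on $[0,\infty)$, and its height exceeds $r$ by a bounded
amount.

Now use induction on a term for $F$ given by Lemma~\ref{lem:terms}, treating
$\iota$ and $i$ as constants. Let $u,v$ be networks of finite height that map
$\N$ into $\N$. The operations $u+v$ and $2^u$ are immediate. At integers, the
network $z(v)=\sin^2(\pi2^{v-1})$ equals one where $v=0$ and zero elsewhere.

Suppose that $v\ge1$ on $\N$, and put
\[
 w=\frac{(u+\frac12)v}{v^2+\eta_0}-\frac12.
\]
The division rule applies to $v^2+\eta_0$. At integers, we have $\eta_0=0$,
$[w]=\lfloor u/v\rfloor$, and $\dist(w,\frac12+\Z)\ge1/(2v)$. The denominator
$1+(1-\eta_0)\cos2\pi w$ of $S(w,\eta_0)$ is at least $\eta_0$ everywhere and
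at least $2/v^2$ at integers. The rule applies again. Thus $S(w,\eta_0)$ has
finite height and equals $\lfloor u/v\rfloor$ on $\N$.

The remaining cases follow from the identities on $\N$
\begin{align*}
 \lfloor u/v\rfloor&=(1-z(v))\lfloor u/(v+z(v))\rfloor,\\
 \max\{u-v,0\}&=(u-v)\bigl(1-z(\lfloor u/(v+1)\rfloor)\bigr).
\end{align*}
Each operation adds a bounded amount to the height and to the number of nodes.
Both are therefore bounded in terms of $F$ alone.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:implicit} for rational weights]
The change of variables $y=\tanh x$ preserves the computability hypotheses. We
first make the choices of Appendix~\ref{app:implicit} effective.

Enumerate open rational boxes that cover $\Op$ and whose closures lie in $\Op$.
For $j\ge1$, let $K_j$ be the union of the closures of an initial list of at
least $j$ boxes, taking enough that the open boxes cover $K_{j-1}$. Define
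$\chi_j$ from the distances to $K_j$ and to the complement of $K_{j+1}$.
Conditions \eqref{eq:phi}, \eqref{eq:delta}, and \eqref{eq:psi} are strict
inequalities between computable numbers, and they have dyadic solutions. A
parallel search therefore finds $a_j$, $\delta_j$, and $a_j'$. Rational values
of $L_j$ and $C_j$ are obtained from maxima of computable functions on rational
boxes. Hence an algorithm produces, for each $j$, the vertices
\eqref{eq:vertices} and an integer $k_j^*$ that exceeds $s_*$, $C_j/\delta_j$,
and the absolute values of their coordinates.

Consider a Turing machine that does the following for $j=0,1,\dots$ in turn. It
computes these data and writes the five vertices on an output tape. Each
coordinate is written as a triple $(u,v,w)\in\N^3$ representing $(u-v)2^{-w}$.
The machine then waits at least $k_j^*+4$ steps and emits a signal. Let $k_j$
be the step at which this signal occurs. These integers satisfy all the
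requirements of Step~2.

Simulating $k$ steps of the machine reveals the last $j$ with $k_j\le k$, if
there is one, together with $k_j$ and the vertices of that stage. This
determines $p_k$. Let $\iota$ be the index of the machine. The $i$th coordinate
of $p_k$ is then
\[
 \bigl(F_1(\iota,i,k)-F_2(\iota,i,k)\bigr)2^{-F_3(\iota,i,k)},
\]
where $F_1,F_2,F_3$ perform the simulation and extract the triple. We set them
to zero if there has been no signal or the output is malformed. These three
functions do not depend on $n$, $\Op$, $u$, or $\epsilon$, and they are
computable in time polynomial in $\iota+i+k$.

By Lemma~\ref{lem:interpolate}, each coordinate of $(p_k)$ is interpolated
exactly by a network $c$ with rational weights and an absolutely bounded number
of nodes. These networks satisfy \eqref{eq:height} with an absolute $r\ge2$ and
a common $m$. Put $T(s)=\exp_r(s+m+1)$. For $s\ge2$ and $|t-s|\le1$, we have
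$T(s)\ge s^3$ and
\[
 |c(t)|+|c'(t)|\le T(s)\le e^{T(s)/4}.
\]
Also $0\le T'\le T^{3/2}$. This follows by induction on $r$ from
$z^{3/2}\le e^{z/2}$, which holds for $z\ge5$. So \eqref{eq:read} holds for
every coordinate with this common $T$. Using these pairs in
\eqref{eq:generator} leaves Steps 2--4 unchanged. The resulting network has
$O(n^2)$ nodes and rational weights.
\end{proof}

\section{Proof of Theorem~\ref{thm:global}}
\label{app:global}

\begin{proof}
\emph{(a)} Choose $\ell\ge\max\{\ell_+,2\}$ with
$1-\tanh(\ell-1)<\varepsilon$. For $0<\delta<1$, choose $C^1$ functions
$\alpha$ and $\beta_0$ on $[0,\infty)$ that vanish at zero, have derivatives in
$[0,1]$, and satisfy
\begin{gather*}
 \alpha'=0\text{ on }[0,\delta]\cup[\ell+1,\infty),\qquad
 \alpha'=1\text{ on }[2\delta,\ell],\\
 \beta_0'=1-\delta\text{ near }0,\qquad
 \beta_0'=0\text{ on }[\delta,\infty).
\end{gather*}
Let $\beta_1$ be a nondecreasing $C^1$ function equal to zero on $[0,1]$ and to
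one on $[2,\infty)$. Put $c=\alpha(\ell+1)+\beta_0(\delta)$ and
\[
 \beta(v)=\delta v+\beta_0(v)-c\beta_1(v/R),\qquad
 \widetilde U=\alpha(U)+\beta(V).
\]
Here $R>1+\max_{K_\ell}V$ is taken so large that $\beta'>0$.

The function $\widetilde U$ is $C^1$ and positive definite, and
$\Lie_f\widetilde U<0$ on $\A_*$. It equals $V$ near the origin, and it equals
$\delta V$ outside the compact set $K_{\ell+1}\cup\{V\le2R\}$. On $K_\ell$,
\begin{align*}
 |\widetilde U-U|&\le3\delta+\delta V,\\
 \lVert D\widetilde U-DU\rVert&\le\sup_{U\le2\delta}\norm{DU}
       +\sup_{V\le\delta}\norm{DV}+\delta\norm{DV}.
\end{align*}
As $\delta\to0$, the two sublevels shrink to the origin, where $DU$ and $DV$
vanish. So $\widetilde U\to U$ in $C^1(K_\ell)$. Fix a small $\delta$.

Outside a compact subset of $\A_*$, we have $D\log\widetilde U=D\log V$. By
\eqref{eq:anchor-rate} there, and by continuity on the compact subset, some
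$\mu>0$ satisfies
\begin{equation}
 \Lie_f\log\widetilde U\le-\mu(1+\norm f^2)\quad\text{on }\A_*.
 \label{eq:margin}
\end{equation}

The function $F=\log(\widetilde U/V)$ is zero near the origin and equals
$\log\delta$ outside a compact subset of $\A$. Extend it by these values to a
$C^1$ function on $\R^n$. Then $F\circ\artanh$ equals $\log\delta$ outside a
compact subset of $(-1,1)^n$, so it also extends to a $C^1$ function on $\R^n$.
Given $0<\eta<\mu$, Lemma~\ref{lem:uat} provides $\theta=(A,b,w)$ for which
$w^\top\tanh(Ay+b)$ is at distance less than $\eta$ from this extension in
$C^1([-1,1]^n)$. This is an open condition on $\theta$. Since $F(0)=0$, it
implies
\[
 |G_\theta-F|<2\eta,\qquad\norm{DG_\theta-DF}<\eta\quad\text{on }\R^n.
\]
Now $H_\theta=\widetilde Ue^{G_\theta-F}$, so \eqref{eq:margin} gives
\[
 \Lie_f\log H_\theta\le-\mu(1+\norm f^2)+\eta\norm f<0\quad\text{on }\A_*.
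\]
Together with Proposition~\ref{prop:ends}, this shows that $H_\theta$ is a
maximal Lyapunov function and proves \eqref{eq:global-decrease}.

Let $\varepsilon'=\min\{1,\varepsilon,(\ell_+-\ell_-)/4\}$. By taking first
$\delta$ and then $\eta$ small, we make both $\norm{H_\theta-U}_{C^1(K_\ell)}$
and $\norm{W_\theta-W}_{C^1(K_\ell)}$ less than $\varepsilon'$, for all
$\theta$ in the open set above. The forward orbit of any
$x\in\A\setminus K_\ell$ meets $\{U=\ell\}$, and $H_\theta$ decreases along it.
Hence $H_\theta(x)>\ell-\varepsilon'$. Outside $K_\ell$, both $W_\theta$ and
$W$ therefore take values in $[\tanh(\ell-1),1]$. This completes the proof of
\eqref{eq:global-approx}. The same bounds give $H_\theta<\gamma$ on
$K_{\ell_-}$ and $H_\theta>\gamma$ on $\{U\ge\ell_+\}$, which proves
\eqref{eq:sandwich}.

\emph{(b)} Apply Theorem~\ref{thm:implicit} on $\A_*$ to $u=\log U$, with the
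continuous positive tolerance
\[
 \tilde\epsilon=\min\left\{1,\ \frac{-\Lie_fU}{U(1+\norm f)},\
 \frac{\epsilon}{5(U+\norm{DU})(1+\norm{DU})}\right\}.
\]
Then $\Lie_fI\le\Lie_fU/U+\tilde\epsilon\norm f<0$, and Lemma~\ref{lem:log}
shows that $H$ is a maximal Lyapunov function. Write $H=Ue^v$, where
$|v|+\norm{Dv}<\tilde\epsilon\le1$. Since $|e^v-1|\le2|v|$ and $e^v\le3$,
\[
 |H-U|+\norm{DH-DU}<5\tilde\epsilon\,(U+\norm{DU}).
\]
The function $\tanh$ and its derivative are $1$-Lipschitz. Composition with
$\tanh$ therefore multiplies this bound by at most $1+\norm{DU}$. This proves
\eqref{eq:global-fine}.
\end{proof}

\end{document}
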